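# Combining Convexity and Invariance in the Registration of Piecewise Monotone Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Kneip and Ramsay (2008) call a registration procedure consistent if the registered curves form a convex set and are left unchanged by a second registration. Such a procedure can leave phase variation in the data. We call a procedure complete if curves that differ only by a warp are registered to the same curve, and ask whether both properties can hold when the number of peaks varies. Our curves are continuous with finitely many strictly monotone pieces, and any increasing homeomorphism is allowed as a warp. On the class of all curves with at most $k$ interior extrema, a complete and consistent procedure exists only for $k\le 1$. When the bound is removed, one exists again: for each $0<\alpha<1$, every curve is a warp of exactly one function $c-\sum_i w_i|t-\tau_i|^\alpha$ with positive weights. This registration is continuous on each set of curves with boundedly many extrema. We show that every complete and consistent procedure on the full class that is continuous in this sense produces curves that are not continuously differentiable, and averages with arbitrarily many extrema.

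## 1 Introduction to the problem of complete registration

Suppose that we observe curves $x_1,\dots,x_n$ on $[0,1]$ that do not all have the same number of peaks. Growth velocities are a familiar case, since a spurt in mid-childhood may be pronounced, slight or absent. Registration replaces each curve $x$ by

$$y=x\circ h, \tag{1}$$

where $h$ is an increasing transformation of time. Two things are wanted of the result. An average of registered curves should again be a registered curve, so that means and principal components can be interpreted. And no phase variation should remain, so that two observations differing only in timing become identical.

The first aim was formalized by Kneip and Ramsay (2008) in their definition of a *consistent* procedure; the role of convexity had been stressed by Liu and Müller (2004). Kneip and Ramsay gave a consistent procedure for smooth curves with at most $k$ extrema, registering them to a linear space such as the polynomials of degree at most $k+1$. Wagner and Kneip (2019) develop this approach further. It does not meet the second aim. For $k\ge1$ the curves $t$ and $t^2$ both belong to the polynomial space and are left alone, although each is a warp of the other.

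The second aim underlies the view of amplitude as an equivalence class under warping (Srivastava, Wu, Kurtek, Klassen and Marron, 2011; Vantini, 2012; Marron, Ramsay, Sangalli and Srivastava, 2015). It is met, for example, by running through each curve at constant vertical speed, an idea close to the local variation method of Chakraborty and Panaretos (2021). But an average of constant-speed curves does not generally have constant speed. When all curves share one sequence of peaks and valleys, both aims are easily met by fixing the locations of these landmarks and joining them by straight lines. To our knowledge, it has not been asked whether they can be met together when peaks appear and disappear.

We make the question precise in Section 2. In Section 3 we construct a procedure that meets both aims on all piecewise monotone curves at once, and that remains continuous as a peak vanishes. Its registered curves are sums of cusps, one for each peak. Section 4 shows that, under this continuity, nonsmooth curves and averages with many peaks cannot be avoided. Section 5 returns to the setting of at most $k$ extrema, where for $k\ge2$ there is no solution, continuous or not. Section 6 contains an illustration, and the proofs are in the appendices.

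## 2 Completeness of registration procedures

### 2.1 Curves and warping functions

A *warping function* is an element of the group $\mathcal H$ of increasing homeomorphisms of $[0,1]$, whose identity is $\mathcal I$. Unlike Kneip and Ramsay, we impose no smoothness on warps, because we want any two curves with the same peaks and valleys to be warps of each other. We write $D$ for differentiation and $\|\cdot\|$ for the supremum norm.

A continuous function $x$ is *piecewise monotone* if there are points $0=t_0<\dots<t_\ell=1$ such that $x$ is strictly monotone on each $[t_{j-1},t_j]$, with alternating directions. These $\ell$ intervals are the *runs* of $x$, and $t_1,\dots,t_{\ell-1}$ locate its *features*. The *height sequence* of $x$ is

$$a(x)=\big(x(t_0),\dots,x(t_\ell)\big).$$

We also admit constant curves, which have no runs, no features and a height sequence of length one. Let $\mathcal X_k$ be the set of these curves with at most $k$ features, and let $\mathcal X_\infty=\bigcup_k\mathcal X_k$.

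Inverting run by run shows that $a(x)=a(x^*)$ if and only if $x^*=x\circ h$ for some $h\in\mathcal H$. This $h$ is unique unless $x$ is constant. A *class* is a subset $\mathcal X\subset\mathcal X_\infty$ that is closed under warping.

### 2.2 Consistency and completeness

A registration procedure on a class $\mathcal X$ is a mapping $\mathcal R:\mathcal X\to\mathcal H$. We write $T(x)=x\circ\mathcal R(x)$ for the registered curve and $\mathcal S=T(\mathcal X)$ for the synchronized space. Following Kneip and Ramsay (2008), $\mathcal R$ is *consistent* if

i) $\mathcal S$ is convex, and

ii) $\mathcal R(y)=\mathcal I$ for all $y\in\mathcal S$.

We say that $\mathcal R$ is *complete* if

iii) $T(x\circ g)=T(x)$ for all $x\in\mathcal X$ and $g\in\mathcal H$.

If i)–iii) hold, then $\mathcal S$ is a convex subset of $\mathcal X$ that contains exactly one curve for each height sequence occurring in $\mathcal X$. Conversely, any such set defines a complete and consistent procedure: $\mathcal R(x)$ is the warp carrying $x$ into $\mathcal S$, and $\mathcal R(x)=\mathcal I$ for constant $x$.

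### 2.3 Continuity

A barely visible extra peak should have a barely visible effect on the registered curve. We call a procedure *continuous* if

iv) for each finite $k$, the mapping $T$ is continuous on $\mathcal X\cap\mathcal X_k$ in the supremum norm.

This condition covers sequences of curves in which features vanish in the limit.

## 3 Registration to sums of cusps

For $0<\alpha<1$ define

$$\mathcal S_\alpha=\Big\{\,c-\sum_{i=1}^d w_i|t-\tau_i|^\alpha \ \Big|\ d\ge0,\ c\in\mathbb R,\ w_i>0,\ 0\le\tau_1<\dots<\tau_d\le1\Big\}. \tag{2}$$

This set is convex. We call the $\tau_i$ *knots*. Away from its knots, an element $y$ satisfies

$$Dy(t)=\alpha\sum_i w_i\,\mathrm{sgn}(\tau_i-t)\,|t-\tau_i|^{\alpha-1},\qquad D^2y(t)=\alpha(1-\alpha)\sum_i w_i|t-\tau_i|^{\alpha-2}. \tag{3}$$

Hence $y$ increases strictly before the first knot and decreases strictly after the last. Between neighboring knots $Dy$ increases strictly from $-\infty$ to $+\infty$, so that there is exactly one valley. Every knot thus produces a peak, however small its weight. If $e$ of the $d$ knots lie in $\{0,1\}$, then $y$ has

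$$\ell=2d-e \tag{4}$$

runs. The number of free parameters, $1+d+(d-e)$, is exactly the number $\ell+1$ of heights.

**Proposition 1:** Let $0<\alpha<1$.

a) For every $x\in\mathcal X_\infty$ there is exactly one $y\in\mathcal S_\alpha$ with $a(y)=a(x)$. Hence $\mathcal S_\alpha$ is the synchronized space of a complete and consistent procedure $\mathcal R_\alpha$ on $\mathcal X_\infty$.

b) This procedure is continuous. Moreover, the warping function $\mathcal R_\alpha(x)$ depends continuously on $x$ among the nonconstant curves in each $\mathcal X_k$.

c) The set of strict local maxima, endpoints included, of an average of registered curves is the union of the corresponding sets for the curves averaged. The number of runs of the average is at most the sum of their numbers of runs.

A proof is given in Appendix A.

Part b) implies that $\mathcal R_\alpha$ is measurable, as Kneip and Ramsay require. Part a) can also be read as a decomposition theorem: after a unique change of time, a nonconstant curve with $d$ maxima is a constant plus $d$ multiples of translates of one fixed profile.

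The closest results that we know come from approximation theory. Davis (1957) showed that the successive extreme values of a polynomial can be prescribed, and Fitzgerald and Schumaker (1969) extended this to Chebyshev systems. Farkas, Nagy and Révész (2021) proved a homeomorphism theorem for sums of translates of fixed concave kernels that equal $-\infty$ at the origin. There the nodes move, and the extreme values between nodes are prescribed up to a common constant. In Proposition 1 the kernel is finite, the weights are unknown as well as the knots, and the values at the knots are also prescribed.

Existence follows from uniqueness by the standard argument that an injective proper map between connected open sets of equal dimension is onto. The main step is therefore uniqueness. We show that a warp between two elements of $\mathcal S_\alpha$ has its greatest slope at a knot, and then compare second derivatives at that knot. The idea of comparing at the point of greatest stretch is borrowed from Ahlfors's (1938) proof of the Schwarz lemma.

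## 4 Smoothness and structural means

The procedure $\mathcal R_\alpha$ has two evident drawbacks. Its registered curves have cusps, and its structural means collect the peaks of all the curves in the sample. The next result shows that any continuous solution has drawbacks of both kinds.

**Proposition 2:** Let $\mathcal R$ be a complete, consistent and continuous procedure on a class $\mathcal X\supset\mathcal X_2$.

a) The registered version of some curve in $\mathcal X_2$ is not continuously differentiable.

b) For every $n$ there are $n$ curves, each having one peak followed by one valley, whose registered versions have an average with at least $2n$ features.

c) There is a bounded random curve $x$, always having one peak followed by one valley, whose structural mean $\nu=\mathrm E[T(x)]$ is not piecewise monotone. In particular $\nu\notin\mathcal S$.

A proof is given in Appendix B.

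Parts a) and b) are sharp. The curves in $\mathcal S_\alpha$ are Hölder continuous of order $\alpha$, and $\alpha$ may be taken arbitrarily close to one. For $\alpha>1/2$ they belong to the Sobolev space $\mathcal W^1$ of functions with a square integrable derivative. Thus, in the Sobolev scale used by Kneip and Ramsay, a complete, consistent and continuous procedure on $\mathcal X_\infty$ with $\mathcal S\subset\mathcal W^m$ exists for $m=1$ and for no $m\ge2$.

As for b), under $\mathcal R_\alpha$ each of the $n$ curves has one interior knot and a knot at $t=1$. By (4), their average has at most $2n$ features. Part c) shows that convexity cannot be strengthened to closure under expectation.

## 5 Curves with a bounded number of features

We now bound the number of features, as in Proposition 1 of Kneip and Ramsay (2008). Say that *a feature can occur at $s$ near $x$* if there are curves $x_n\in\mathcal X$, converging uniformly to $x$, that have features at points $s_n\to s$.

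**Proposition 3:** Let $\mathcal R$ be a complete and consistent procedure on a class $\mathcal X\subset\mathcal X_k$, where $k<\infty$.

a) The space $\mathcal S$ lies in an affine space of dimension at most $k+2$.

b) If $\mathcal X=\mathcal X_k$, then $k\le1$. For $k=0$ and $k=1$ such procedures exist.

c) Suppose in addition that $\mathcal R$ is continuous and that all registered curves are continuously differentiable. Then, for each nonconstant $x\in\mathcal X$, the points at which a feature can occur near $x$ form a nowhere dense set.

A proof is given in Appendix C.

Parts a) and b) assume neither continuity nor measurability. Part a) is a converse to the construction of Kneip and Ramsay. However a complete and consistent procedure on such a class is defined, its registered curves have at most $k+2$ principal components. Part b) says that, for $k\ge2$, their procedure cannot be modified to remove all phase variation on $\mathcal X_k$. Equivalently, every complete procedure on $\mathcal X_k$ has a nonconvex synchronized space.

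Part c) applies to narrower classes, such as a neighborhood of one template. If the class allows a small bump to emerge anywhere along some slope, then no complete and consistent procedure is both continuous and smooth.

## 6 An illustration

Simple shapes can be registered in closed form. A curve that rises by $A$ and then falls by $B$ has a single knot, with

$$\tau=\frac{A^{1/\alpha}}{A^{1/\alpha}+B^{1/\alpha}},\qquad w=\big(A^{1/\alpha}+B^{1/\alpha}\big)^\alpha .$$

As $B\to0$ the peak moves to the right endpoint, and the registered curve tends to that of an increasing function. A curve that falls by $B$ and then rises by $A$ has knots at $0$ and $1$. For $\alpha=1/2$ their weights are $B+\sqrt{2AB}$ and $A+\sqrt{2AB}$, respectively.

With $\alpha=1/2$, curves with height sequences $(0,3,-1)$ and $(0,4,1)$ are registered to

$$y_1(t)=3-5|t-0.36|^{1/2},\qquad y_2(t)=4-5|t-0.64|^{1/2}.$$

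The average of $y_1$ and $y_2$ has two peaks, and its height sequence is approximately $(0,\,2.177,\,1.629,\,2.177,\,0)$. Every curve with the same heights as this average is registered to it. The location of a registered peak therefore carries amplitude information. Kneip and Ramsay noticed a similar effect for the valley in their simulated example.

## 7 Discussion and Conclusions

Convexity and the removal of all phase variation are compatible for piecewise monotone curves, and they remain compatible with continuity. On the full class, continuity then forces nonsmooth registered curves and means with many features. An analyst who wants smooth curves that respond stably to an emerging bump must either leave some phase variation in the data, as registration to principal components does, or accept a nonconvex synchronized space.

Our results concern noise-free curves, and we offer $\mathcal R_\alpha$ as a description of what the axioms permit rather than as a method for data. We have not determined whether Proposition 2 holds on $\mathcal X_\infty$ without continuity. Nor have we determined whether some complete and consistent procedure is continuous on all of $\mathcal X_\infty$, rather than on each $\mathcal X_k$. It would also be of interest to know whether (2) has an analogue for curves with infinitely many extrema.

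## 8 Appendix A

We use invariance of domain: a continuous injection from an open subset of $\mathbb R^p$ into $\mathbb R^p$ has open image. Consequently, a nonempty open subset of $\mathbb R^p$ has no continuous injection into $\mathbb R^q$ for $q<p$. We also need three elementary lemmas.

**Lemma 1:** Let $y_n=x_n\circ h_n$ with $h_n\in\mathcal H$, and suppose that $x_n\to x$ and $y_n\to y$ uniformly, where $x,y\in\mathcal X_\infty$. Then $y=x\circ h$ for some $h\in\mathcal H$. If $x$ is not constant, then $h_n\to h$ uniformly.

*Proof.* The curves $x$ and $y$ have the same range, so we may assume that neither is constant. Then neither is constant on any interval.

For $r\in[0,2]$ let $t_n(r)$ solve $t+h_n(t)=r$, and put $s_n(r)=r-t_n(r)=h_n[t_n(r)]$. These functions are nondecreasing and 1-Lipschitz. Along a subsequence they converge uniformly to functions $t(\cdot)$ and $s(\cdot)$ with $t(r)+s(r)=r$ and $y\circ t=x\circ s$.

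If $t(\cdot)$ were constant on an interval, then $s(\cdot)$ would increase strictly there, and $x$ would be constant on an interval. So $t(\cdot)$ is strictly increasing, and by symmetry so is $s(\cdot)$. Then $h=s\circ t^{-1}\in\mathcal H$ satisfies $y=x\circ h$, and $h_n\to h$ uniformly along the subsequence. Since $h$ is unique, the whole sequence converges. ∎

**Lemma 2:** Let $y\in\mathcal X_\infty$ have $\ell\ge1$ runs. Let $z\in\mathcal X_\infty$ have at most $\ell$ runs, and suppose that $2\|z-y\|<\min_j|a_j(y)-a_{j-1}(y)|$. Then $z$ has $\ell$ runs, with the same directions as those of $y$, and $|a_j(z)-a_j(y)|\le\|z-y\|$ for all $j$.

*Proof.* Over each run $[t_{j-1},t_j]$ of $y$, the increments of $y$ and $z$ have the same sign. So some run of $z$ with that direction overlaps it in an interval. These $\ell$ runs of $z$ are distinct and in order, and hence they are all the runs $[s_{j-1},s_j]$ of $z$.

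For $0<j<\ell$ it follows that $s_{j-1}<t_j<s_{j+1}$ and $t_{j-1}<s_j<t_{j+1}$. At a peak this gives $z(s_j)\ge z(t_j)$ and $y(t_j)\ge y(s_j)$, which imply the bound. Valleys are treated in the same way, and the bound is trivial at the endpoints. ∎

Call a continuous function *weakly piecewise monotone* if it is nondecreasing or nonincreasing on each of finitely many intervals covering $[0,1]$. Its height sequence is obtained from the values at the division points by *reduction*: we merge equal neighboring entries and then delete interior entries at which the direction does not change.

**Lemma 3:** Let weakly piecewise monotone functions $y_n$ converge uniformly to $y$, and let their height sequences converge to $(a_0,\dots,a_\ell)$. Then $y$ is weakly piecewise monotone, and its height sequence is the reduction of $(a_0,\dots,a_\ell)$.

*Proof.* Along a subsequence the division points converge. The function $y$ takes the values $a_j$ at their limits and is weakly monotone between them. ∎

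**Proof of Proposition 1:** Steps 1–3 prove uniqueness in a), Steps 4 and 5 prove existence, and Step 6 proves b) and c).

*Step 1: a warp between two elements of $\mathcal S_\alpha$ is smooth.* Let $y,y^*\in\mathcal S_\alpha$ be nonconstant with $y^*=y\circ h$. Denote the weights and knots of $y^*$ by $w_i^*$ and $\tau_i^*$. The knots are the local maxima, so both curves have the same number of them and $h(\tau_i^*)=\tau_i$.

Extend both curves to $\mathbb R$ by formula (2). Outside $[0,1]$ they are strictly monotone and tend to $-\infty$, and they agree at $0$ and at $1$. Hence $h$ extends to an increasing homeomorphism of $\mathbb R$ with $y^*=y\circ h$. We claim that $h$ is continuously differentiable.

At a point $t$ that is neither a knot nor a valley of $y^*$, the inverse function theorem gives

$$Dh(t)=\frac{Dy^*(t)}{Dy[h(t)]}>0. \tag{5}$$

At a valley $s$ of $y^*$, both $D^2y^*(s)$ and $D^2y[h(s)]$ are positive. Taylor expansion shows that $[h(t)-h(s)]/(t-s)$ tends to

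$$Dh(s)=\Big\{\frac{D^2y^*(s)}{D^2y[h(s)]}\Big\}^{1/2}, \tag{6}$$

and then (5) tends to the same value as $t\to s$.

Near a knot, $y^*(\tau_i^*)-y^*(t)\sim w_i^*|t-\tau_i^*|^\alpha$, and likewise for $y$. So the difference quotient of $h$ at $\tau_i^*$ tends to

$$\lambda_i=(w_i^*/w_i)^{1/\alpha}.$$

By (3), the ratio (5) tends to $(w_i^*/w_i)\lambda_i^{1-\alpha}=\lambda_i$. This proves the claim.

The same calculation as $|t|\to\infty$ gives

$$Dh(t)\to\Big(\sum_i w_i^*\Big/\sum_i w_i\Big)^{1/\alpha}\le\max_i\lambda_i .$$

Therefore $Dh$ attains its maximum $\Lambda$ on $\mathbb R$.

*Step 2: the maximum is attained at a knot.* We have

$$w_i^*\le\Lambda^\alpha w_i,\qquad |h(t)-\tau_i|\le\Lambda|t-\tau_i^*|. \tag{7}$$

Hence, for $\beta>0$ and $t\ne\tau_i^*$,

$$w_i^*|t-\tau_i^*|^{-\beta}\le\Lambda^{\alpha+\beta}\,w_i\,|h(t)-\tau_i|^{-\beta}. \tag{8}$$

Equality in (8) requires equality in both parts of (7), and in particular $\lambda_i=\Lambda$. Suppose that $Dh(t_0)=\Lambda$ at a point $t_0$ that is not a knot.

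If $t_0$ lies before the first knot or after the last, all terms of the first derivative in (3) have the same sign. Summing (8) with $\beta=1-\alpha$ gives $|Dy^*(t_0)|\le\Lambda|Dy[h(t_0)]|$. By (5) this is an equality, so every $\lambda_i$ equals $\Lambda$.

Otherwise $t_0$ lies between two neighboring knots. Let $s$ be the valley between them. Summing (8) with $\beta=2-\alpha$ gives

$$D^2y^*(t)\le\Lambda^2D^2y[h(t)] \tag{9}$$

throughout this interval. If $t_0=s$, then (6) shows that (9) is an equality at $s$. If $t_0\ne s$, note that $Dy^*(t)=Dy[h(t)]\,Dh(t)$ has the sign of $t-s$. Thus

$$[Dy^*(t_0)]^2=2\int_s^{t_0}D^2y^*\,Dy^*\,dt\le2\Lambda^2\int_s^{t_0}(D^2y\circ h)\,Dy^*\,dt=\Lambda^2\{Dy[h(t_0)]\}^2 .$$

The two ends are equal by (5), so (9) is an equality between $s$ and $t_0$. In either case every $\lambda_i$ equals $\Lambda$.

*Step 3: comparison at that knot.* Choose $j$ with $\lambda_j=\Lambda$ and put

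$$F(r)=y^*(\tau_j^*+r)-y(\tau_j+\Lambda r)=y[h(\tau_j^*+r)]-y(\tau_j+\Lambda r).$$

The point $h(\tau_j^*+r)$ lies between $\tau_j$ and $\tau_j+\Lambda r$, and near $\tau_j$ the function $y$ decreases as we move away from $\tau_j$. Hence $F(r)\ge0=F(0)$ for small $r$ of either sign. This is why we extended the curves to $\mathbb R$, since $\tau_j$ may be $0$ or $1$.

Because $w_j^*=\Lambda^\alpha w_j$, the terms in $|r|^\alpha$ cancel and $F$ is smooth near $0$. Consequently

$$0\le D^2F(0)=\alpha(1-\alpha)\sum_{i\ne j}\Big\{w_i^*|\tau_j^*-\tau_i^*|^{\alpha-2}-\Lambda^2w_i|\tau_j-\tau_i|^{\alpha-2}\Big\}.$$

By (8), no term of the sum is positive, so all of them vanish. Thus $w_i^*=\Lambda^\alpha w_i$ and $\tau_i-\tau_j=\Lambda(\tau_i^*-\tau_j^*)$ for every $i$.

It follows from (2) that $F$ is constant on $\mathbb R$, and hence zero. Inverting $y$ run by run gives $h(t)=\tau_j+\Lambda(t-\tau_j^*)$. Since $h$ fixes $0$ and $1$, it is the identity, and $y^*=y$.

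*Step 4: a bounded sequence in $\mathcal S_\alpha\cap\mathcal X_k$ has a subsequence converging uniformly to an element of $\mathcal S_\alpha$.* By (4) we may assume that all terms have the same number $d$ of knots, and the case $d=0$ is trivial. Write

$$y_n=c_n-W_nf_n,\qquad f_n(t)=\sum_{i=1}^dp_{ni}|t-\tau_{ni}|^\alpha,$$

where $W_n>0$ and $(p_{ni})_i$ is a probability vector. Along a subsequence the $p_{ni}$ and $\tau_{ni}$ converge, and $f_n$ converges uniformly to a function $f$ of the same form. This $f$ is not constant. Since $W_n(\max f_n-\min f_n)$ is bounded, so is $W_n$, and then so is $c_n$. A further subsequence converges to an element of $\mathcal S_\alpha$, after we merge coincident knots and discard zero weights.

*Step 5: existence.* Constants belong to $\mathcal S_\alpha$. Fix $\ell\ge1$ and the direction of the first run, and let $\mathcal A\subset\mathbb R^{\ell+1}$ be the open convex set of height sequences of this type.

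The type determines the number $d$ of maxima. It also determines whether $\tau_1=0$, which holds when the first run descends, and whether $\tau_d=1$, which holds when the last run ascends. By (4), the remaining parameters of the curves of this type in $\mathcal S_\alpha$ range over a nonempty open set $\Theta\subset\mathbb R^{\ell+1}$.

The map $\Phi:\Theta\to\mathcal A$ from parameters to heights is continuous by Lemma 2 and injective by Step 3. So its image is open.

Suppose that the heights of curves $y_n$ with parameters in $\Theta$ converge to $a\in\mathcal A$. Then the $y_n$ are bounded, and by Step 4 a subsequence converges to some $y\in\mathcal S_\alpha$. Lemma 3 gives $a(y)=a$. The image of $\Phi$ is therefore also closed in the connected set $\mathcal A$, and so equals $\mathcal A$. This proves a).

*Step 6.* Let $x_n\to x$ in $\mathcal X_k$. The curves $T(x_n)$ are bounded, so by Step 4 every subsequence has a further subsequence converging to some $y\in\mathcal S_\alpha$. By Lemma 1, $y$ is a warp of $x$, and hence $y=T(x)$. Thus $T(x_n)\to T(x)$, and Lemma 1 also gives convergence of the warps when $x$ is not constant. This proves b).

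The knots of an average are the union of the knots of the curves averaged, so c) follows from (3) and (4). ∎

## 9 Appendix B

Assume the hypotheses of Proposition 2. Let $u=T(\mathcal I)$, which increases strictly from $0$ to $1$, and let $v=T(-\mathcal I)$, which decreases strictly. For an interval $I$ with endpoints $t<t'$ we write $f[I]=f(t')-f(t)$. By convexity, every nonnegative linear combination of elements of $\mathcal S$ belongs to $\mathcal X_\infty$.

**Lemma 4:** Let $J\subset(0,1)$ be an open interval and let $\varepsilon>0$. There is a curve $y\in\mathcal S$ with one peak followed by one valley such that $\|y-u\|<\varepsilon$ and the descending run of $y$ lies in $J$. Moreover, for every $C\ge0$ there is an interval $I\subset J$ with $y[I]+Cu[I]<0$.

*Proof.* Fix $t_0\in J$ and put $b=u(t_0)$. For small $\delta>0$, let $x_\delta$ be the polygonal curve through

$$(0,0),\quad(b-\delta,\,b+\delta),\quad(b+\delta,\,b-\delta),\quad(1,1).$$

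As $\delta\to0$ we have $x_\delta\to\mathcal I$ in $\mathcal X_2$, and so $y_\delta=T(x_\delta)\to u$. On the descending run of $y_\delta$ we have $|u-b|\le\delta+\|y_\delta-u\|$. This run therefore shrinks to $t_0$. Take $y=y_\delta$ with $\delta$ small.

The curve $(y+Cu)/(1+C)$ belongs to $\mathcal S$, has the same end values as $u$, and differs from $u$. By completeness it is not increasing, so it has a descending run $I$. This run lies within the descending run of $y$. ∎

**Lemma 5:** For every $z\in\mathcal S$ and every open interval $J\subset(0,1)$, there are an open interval $J'\subset J$ and a constant $C>0$ such that $z[I]\le Cu[I]$ for all intervals $I\subset J'$.

*Proof.* For large $C_1$, the piecewise monotone curve $C_1u+v$ has a positive increment over $J$. It therefore increases on some open interval $J_1\subset J$. For large $C_2$, the curve $z+C_2v$ has a negative increment over $J_1$, and so decreases on some open interval $J'\subset J_1$. For $I\subset J'$ we obtain $z[I]\le-C_2v[I]\le C_1C_2u[I]$. ∎

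**Proof of Proposition 2:** If $u$ is not continuously differentiable, a) holds. Otherwise $Du$ is bounded below by a positive constant on some interval $J$. The curve $y$ of Lemma 4 then has difference quotients that are unbounded below on $J$, and a) holds again.

For b) and c), let $\pi_1,\pi_2,\dots$ be finitely or countably many positive weights with sum one. Choose open intervals $J_1<J_2<\dots$ in $(0,1)$, separated from each other and from the endpoints. Starting from $z_0=u$, we construct curves $y_i\in\mathcal S$ and intervals $I_i\subset J_i$ such that

$$z_i=z_{i-1}+\pi_i(y_i-u)\qquad\text{satisfies}\qquad\eta_i=-z_i[I_i]>0 .$$

Each $z_i$ is a convex combination of $u,y_1,\dots,y_i$, and so belongs to $\mathcal S$.

Given $z_{i-1}$, Lemma 5 provides $J'\subset J_i$ and $C$ such that $z_{i-1}[I]\le Cu[I]$ for $I\subset J'$. Lemma 4 then provides a curve $y_i$, with its descending run in $J'$, and an interval $I_i\subset J'$ such that

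$$\|y_i-u\|\le\tfrac14\min\{1,\eta_1,\dots,\eta_{i-1}\},\qquad \pi_iy_i[I_i]+Cu[I_i]<0 .$$

Hence $z_i[I_i]\le Cu[I_i]+\pi_iy_i[I_i]<0$, as required.

The mean $\nu=\sum_i\pi_iy_i$ satisfies $\|\nu-z_i\|\le\eta_i/4$, so that $\nu[I_i]\le-\eta_i/2<0$ for every $i$. On the gaps before and after each $J_i$, all the $y_j$ increase strictly, and hence so does $\nu$.

With $n$ equal weights, $\nu$ has at least $2n+1$ runs, which proves b). With infinitely many weights, $\nu$ is not piecewise monotone. Taking $x=y_i$ with probability $\pi_i$ proves c). ∎

## 10 Appendix C

**Proof of Proposition 3:** a) Consider a simplex of dimension $p$ with vertices in $\mathcal S$. Among the curves in its relative interior, choose $y$ with the largest number $\ell$ of runs. If $\ell=0$, these curves are all constant and $p\le1$. Otherwise Lemma 2 shows that the height sequence maps a neighborhood of $y$ in the simplex continuously into $\mathbb R^{\ell+1}$. This map is injective by completeness. Hence $p\le\ell+1\le k+2$.

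b) For $k=0$ take $\mathcal S=\mathrm{span}\{1,t\}$. For $k=1$ take $\mathcal S=\mathrm{span}\{1,\cos\pi t,\sin\pi t\}$. Its nonconstant elements are $c+\rho\cos(\pi t-\varphi)$ with $\rho>0$ and $-\pi<\varphi\le\pi$, and they are monotone exactly when $\varphi\in\{0,\pi\}$. For $0<\varphi<\pi$ they rise by $\rho(1-\cos\varphi)$ and then fall by $\rho(1+\cos\varphi)$, and these two numbers take each pair of positive values exactly once. The curves with a valley are their negatives.

Now let $\mathcal X=\mathcal X_k$ with $k$ arbitrary. We show that $\mathcal S$ must be a linear space.

The set $\mathcal S$ contains all constants, so it contains $\theta y$ for $y\in\mathcal S$ and $0\le\theta\le1$. For $\lambda>1$, the curve $T(\lambda y)/\lambda$ belongs to $\mathcal S$ and has the same heights as $y$. It therefore equals $y$, and so $\lambda y\in\mathcal S$. Thus $\mathcal S$ is a convex cone, and it is the sum of the constants and

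$$\mathcal S^0=\{y\in\mathcal S\mid y(0)=0\}.$$

By a), $\mathcal S^0$ spans a space $V$ of dimension at most $k+1$. Let $K$ be the closure of $\mathcal S^0$ in $V$. By Lemma 3, the elements of $K$ are weakly piecewise monotone.

Call a closed convex cone $G\subset K$ *$j$-full* if it contains a curve for every height sequence that starts at $0$ and has at most $j$ steps.

*Claim: if $G$ is $j$-full, then $\dim G\ge j$, and if $\dim G=j$, then $G$ is a linear space.*

This is trivial for $j=0$, and we proceed by induction. Let $j\ge1$. Let $G^+$ and $G^-$ consist of the nonzero elements of $G$ whose first step is upward and downward, respectively. A curve belongs to $G^+$ exactly when it is positive immediately after the maximal initial interval, possibly $\{0\}$, on which it vanishes. This property is preserved under sums and positive multiples.

So $G^+$ and $G^-$ are disjoint, nonempty and convex, and each is closed under positive multiples. There is therefore a nonzero linear functional $L$ on the span of $G$ with $L\ge0$ on $G^+$ and $L\le0$ on $G^-$. Put

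$$G'=\{y\in G\mid L(y)=0\}.$$

We show that $G'$ is $(j-1)$-full. It contains the zero curve. Consider a height sequence $(0,a_1,\dots,a_r)$ with $1\le r\le j-1$ and $a_1<0$; the case $a_1>0$ is symmetric. For $\delta>0$ there is a curve $y_\delta\in G^+$ with heights $(0,\delta,a_1,\dots,a_r)$. These curves remain bounded as $\delta\to0$, so a subsequence converges to some $y\in G$ with $L(y)\ge0$. By Lemma 3, $y$ has heights $(0,a_1,\dots,a_r)$. Thus $y\in G^-$, which forces $L(y)=0$.

By induction, $\dim G\ge\dim G'+1\ge j$, which is the first assertion.

If $\dim G=j$, then $\dim G'=j-1$, and by induction $G'$ is the whole hyperplane $\{L=0\}$. So $G$ is either its own span or a half-space bounded by $G'$. In the second case, one of $G^+$ and $G^-$ lies in $G'$. Since $G'=-G'$, the cone $G'$ would then be $j$-full, contrary to the first assertion. The claim is proved.

The cone $K$ is $(k+1)$-full and has dimension at most $k+1$. Hence $K=V$. A dense convex subset of a finite-dimensional space is the whole space, so $\mathcal S^0=V$. Thus $\mathcal S$ is a finite-dimensional linear space.

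Bounded sequences in $\mathcal S$ therefore have subsequences converging in $\mathcal S$. The argument in Step 6 of Appendix A now shows that $\mathcal R$ is continuous. If $k\ge2$, Proposition 2 b) yields an element of $\mathcal S$ with more than $k$ features, contradicting $\mathcal S\subset\mathcal X_k$.

c) Let $x_n\to x$ in $\mathcal X$, with features at $s_n\to s$. Write $y_n=T(x_n)=x_n\circ h_n$ and $y=T(x)=x\circ h$. By continuity $y_n\to y$ uniformly. By a), these curves lie in a finite-dimensional space of continuously differentiable functions, so that $Dy_n\to Dy$ uniformly.

Lemma 1 gives $h_n\to h$ uniformly, and hence $h_n^{-1}(s_n)\to h^{-1}(s)$. Since $Dy_n[h_n^{-1}(s_n)]=0$, we obtain $Dy[h^{-1}(s)]=0$. The zero set of $Dy$ is closed, and it contains no interval because $y$ is piecewise strictly monotone. Its image under $h$ is therefore nowhere dense. ∎

## References

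Ahlfors, L. V. (1938) An extension of Schwarz's lemma. *Transactions of the American Mathematical Society*, **43**, 359–364.

Chakraborty, A. and Panaretos, V. M. (2021) Functional registration and local variations: Identifiability, rank, and tuning. *Bernoulli*, **27**, 1103–1130.

Davis, C. (1957) Extrema of a polynomial. *American Mathematical Monthly*, **64**, 679–680.

Farkas, B., Nagy, B. and Révész, Sz. Gy. (2021) A homeomorphism theorem for sums of translates. arXiv:2112.11029.

Fitzgerald, C. H. and Schumaker, L. L. (1969) A differential equation approach to interpolation at extremal points. *Journal d'Analyse Mathématique*, **22**, 117–134.

Kneip, A. and Ramsay, J. O. (2008) Combining registration and fitting for functional models. *Journal of the American Statistical Association*, **103**, 1155–1165.

Liu, X. and Müller, H.-G. (2004) Functional convex averaging and synchronization for time-warped random curves. *Journal of the American Statistical Association*, **99**, 687–699.

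Marron, J. S., Ramsay, J. O., Sangalli, L. M. and Srivastava, A. (2015) Functional data analysis of amplitude and phase variation. *Statistical Science*, **30**, 468–484.

Srivastava, A., Wu, W., Kurtek, S., Klassen, E. and Marron, J. S. (2011) Registration of functional data using Fisher–Rao metric. arXiv:1103.3817.

Vantini, S. (2012) On the definition of phase and amplitude variability in functional data analysis. *TEST*, **21**, 676–696.

Wagner, H. and Kneip, A. (2019) Nonparametric registration to low-dimensional function spaces. *Computational Statistics and Data Analysis*, **138**, 49–63.
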